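\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal X}
\newcommand{\stm}[1]{\bigskip\noindent{\sc #1}}
\newcommand{\rf}{\par\noindent\hangindent=1.25em}

\begin{document}

\begin{center}
{\LARGE The Price of Self-Consistent Monotonicity\\[4pt]
in Ranking from Incomplete Preferences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\small\noindent{\bf Abstract:} A ranking derived from incomplete paired comparisons can be judged by the number of wins it fails to respect, as in the methods of Kemeny and Slater. It can also be judged by the Chebotarev--Shamis axiom of Self-Consistent Monotonicity (SCM), which rewards better results against stronger opponents. We measure the conflict between these criteria. There are data that some ranking fits up to an arbitrarily small fraction of the comparisons, while every SCM ranking reverses nearly one third of them. If $m$ individuals compare $n$ alternatives and the Slater optimum is at most $k$, then some SCM ranking has at most $2n\sqrt{mk}$ errors (reversed or tied wins). For $k=\delta mn^2$ with $0<\delta\le1/4$, this is tight up to an absolute constant whenever $m\ge20/\delta$ and $n\ge500/\delta^3$. There is also an SCM ranking with $O(k^3)$ errors, whatever $n$ and $m$ are, whereas $\Omega(k^{5/4})$ errors can be unavoidable even for one individual and under the weaker axiom of Self-Consistency.}

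\bigskip\noindent{\bf Keywords:} Incomplete paired comparisons, self-consistency, Slater ranking, Kemeny median, feedback arc set

\section{Introduction}

Chebotarev and Shamis (1997) introduced Self-Consistent Monotonicity and tested against it a long list of ranking methods based on discrete optimization, including those of Kemeny (1959) and Slater (1961). All these methods failed. The authors suggested that discreteness is to blame, since the continuous generalized row sum method passes the test.

This leaves open whether the {\it goal\/} of those methods, a ranking that contradicts few comparisons, is compatible with the axiom. If the trouble came from discreteness alone, one would expect a nearly optimal ranking that satisfies SCM. We show that there may be no such ranking, and we bound the unavoidable loss from both sides. The lower bounds concern all rankings that obey the axiom. They therefore apply to every method, discrete or continuous, single-valued or not.

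Later work on these axioms has described the scoring procedures that satisfy them (Chebotarev and Shamis (1998, 1999), Gonz\'alez-D\'{\i}az, Hendrickx and Lohmann (2014)). It has also shown that Self-Consistency excludes independence of irrelevant matches and order preservation (Csat\'o (2019a, 2019b)). Csat\'o and R\'onyai (2016) found that two particular weighting methods can contradict acyclic data. For {\it complete\/} win--loss data, the row sum ranking satisfies SCM and reverses at most five times as many comparisons as a Slater order (Coppersmith, Fleischer and Rudra (2010)). We know of no earlier bounds on the cost of the axiom itself for incomplete data.

\section{A cyclic example and the aims of the paper}

Let $n\ge6$. Suppose that $1$ beats $2$, $2$ beats $3$, and so on, and that $n$ beats $1$. The order $1\succ2\succ\cdots\succ n$ makes one error. However, it is not self-consistent: alternative $n$ beats a stronger opponent than $1$ does, and also loses to a stronger one, so $n$ should stand above $1$.

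A scoring procedure that ignores the names of the alternatives must tie them all. This satisfies the axiom but respects none of the $n$ results. A much better choice is
\[
2\succ3\succ1\succ4\succ5\succ\cdots\succ n,
\]
which makes two errors. To check the axiom, write down for each alternative, from top to bottom, the places of the opponent it loses to and of the opponent it beats:
\[
(3,2),\ (1,4),\ (n,1),\ (2,5),\ (4,6),\ \ldots,\ (n-2,n),\ (n-1,3).
\]
No pair is coordinatewise at most an earlier one, so the axiom holds.

Thus the failure of the familiar methods on an example says little about the axiom. Our aims are:

\noindent-- to construct almost transitive data on which SCM itself forces a fixed share of the results to be reversed (Section~5);

\noindent-- to find the order of the worst-case loss when alternatives and individuals are sufficiently numerous (Section~6);

\noindent-- to show that the relative loss stays unbounded for one individual and a weaker axiom (Section~7);

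\noindent-- to bound the loss in terms of the Slater optimum alone (Section~8).

\section{Notation}

Let $\X$ be a set of $n$ alternatives. Each of $m$ individuals compares some pairs of distinct alternatives, each pair at most once. A comparison of $u$ with $v$ by individual $p$ has an {\it outcome\/} $(r^p_{uv},r^p_{vu})\in[r_{\min},r_{\max}]^2$, where $\Delta=r_{\max}-r_{\min}>0$. The collection of all outcomes is an {\it array}.

The {\it margin\/} of $u$ in this comparison is $r^p_{uv}-r^p_{vu}$. If it is positive, the comparison is a {\it win\/} of $u$ and a {\it loss\/} of $v$. The win and the loss are {\it maximal\/} if the margin is $\Delta$. An array is {\it dichotomous\/} if every comparison is a maximal win of one side. Our upper bounds on the cost of SCM hold for all arrays, and our lower bounds use only dichotomous ones.

Let $a(u,v)$ be the number of wins of $u$ over $v$. For sets of alternatives put $a(S,S')=\sum_{u\in S,\,v\in S'}a(u,v)$ and $\bar S=\X\setminus S$. We write $t^+=\max(t,0)$.

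A {\it ranking\/} is a weak order $\rho$ on $\X$, written $\succeq$, with strict part $\succ$. Its sets of mutually tied alternatives are its {\it classes}. A win of $u$ over $v$ is an {\it error\/} of $\rho$ if $v\succeq u$, and it is {\it reversed\/} if $v\succ u$. Let $e(\rho)$ be the number of errors. The {\it Slater index\/} of the array is
\[
k=\min_\rho e(\rho).
\]
It is attained by a linear order, since breaking ties creates no errors. For dichotomous arrays the Kemeny objective, suitably scaled, charges $1$ for a reversal and $1/2$ for a tie. It lies between $e(\rho)/2$ and $e(\rho)$, so our results apply to it up to a factor of two.

\section{The two axioms}

We state the axioms of Chebotarev and Shamis (1997) as properties of a ranking. A method satisfies an axiom if all the rankings it returns do.

Fix a ranking. A comparison of $u$ with $w$ by individual $p$ is {\it not weaker\/} than a comparison of $v$ with $w'$ by individual $p'$ if
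\[
r^p_{uw}\ge r^{p'}_{vw'},\qquad r^p_{wu}\le r^{p'}_{w'v},\qquad w\succeq w'.
\]
It is {\it stronger\/} if, moreover, one of these three relations is strict.

A {\it confrontation of $u$ with\/} $v$ is a one-to-one matching of some comparisons of $u$ with some comparisons of $v$ such that:

\noindent-- every matched comparison of $u$ is not weaker than its partner;

\noindent-- every unmatched comparison of $u$ is a maximal win;

\noindent-- every unmatched comparison of $v$ is a maximal loss.

\noindent It is {\it strict\/} if some comparison is unmatched, or if some comparison of $u$ is stronger than its partner.

\medskip
{\bf Self-Consistent Monotonicity (SCM).} If there is a confrontation of $u$ with $v$, then $u\succeq v$. If there is a strict one, then $u\succ v$.

\medskip
{\bf Self-Consistency.} The same is required only for confrontations that leave no comparison unmatched.

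\section{SCM can reverse almost transitive preferences}

\noindent{\sc Theorem 1} (Forced reversals): {\it For every integer $L\ge4$ there is a dichotomous array with $n=L^6+6L^4$ and $m=2(L^2+1)$, in which each individual's preferences are acyclic, such that:

{\rm(i)} some linear order errs on at most a fraction $4/(L-2)$ of the comparisons;

{\rm(ii)} one fixed set, containing at least a fraction $(L-2)/(3L+11)$ of the comparisons, is reversed by every ranking that satisfies SCM.}
\bigskip

All proofs are collected in the Appendix. As $L$ grows, the two fractions tend to $0$ and $1/3$. The errors in (ii) are strict reversals, so no treatment of ties can remove them.

The array is built around a long chain in which every alternative beats its next $T$ successors. Later alternatives receive a few more wins over very strong opponents, and a few fewer losses to very weak ones. Suppose we know that $i+s+1$ stands above $i$ for every $i$. Then almost all opponents of $i+s$ can be matched with weaker or identical opponents of $i$, and the few extra results pay for the rest. So $i+s$ stands above $i$ as well. The same small advantage is used again at each step, until almost every link of the chain is reversed. This is a discrete relative of the sliding method for differential equations (Berestycki and Nirenberg (1991)).

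\section{The square-root law}

Let $\Phi(n,m,k)$ be the largest number of errors that SCM can force. That is, it is the maximum of $\min\{e(\rho):\rho\text{ satisfies SCM}\}$ over all arrays with $n$ alternatives, $m$ individuals and Slater index at most $k$.

\stm{Theorem 2} (Square-root law): {\it

{\rm(i)} Every array with Slater index $k$ has an SCM ranking with at most $2n\sqrt{mk}$ errors.

{\rm(ii)} If $0<\delta\le1/4$, $m\ge20/\delta$ and $n\ge500/\delta^3$, then
\[
\frac{\sqrt\delta}{48}\ \le\ \frac{\Phi(n,m,\delta mn^2)}{mn^2}\ \le\ 2\sqrt\delta .
\]
The lower bound holds even if only reversals are counted.}
\bigskip

The ranking in (i) is found without solving Slater's problem. First minimize
\begin{equation}\label{agony}
E(x)=\sum_{u,v}a(u,v)\,(x_v-x_u+1)^+\qquad\text{for } x\in\{1,\ldots,n\}^{\X},
\end{equation}
and choose a minimizer with the largest sum of coordinates. Then break ties by solving one linear system (Lemma~1 in the Appendix).

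The objective (\ref{agony}) is the {\it agony\/} of Gupte et al.\ (2011), which can be minimized by network flow methods; see also Tatti (2017) and Atkinson et al.\ (2023). It resembles the weighted sum of back scores in Chebotarev and Shamis (1997), with free integer levels in place of ranks. For $m=1$, the estimate of $\min E$ that we use also follows, by duality, from a theorem of Huang et al.\ (2013) on Eulerian digraphs. The main content of Theorem~2 is that this estimate is compatible with SCM and that, in the range (ii), no SCM method can improve its order.

A classical method comes within a factor of two of the bound (i). The maximum likelihood ranking of Zermelo (1929), also called the Bradley--Terry ranking, is defined when the digraph of wins is strongly connected. On that domain it satisfies SCM (Chebotarev and Shamis (1999)).

\stm{Corollary 1}: {\it On a strongly connected dichotomous array with Slater index $k$, the Zermelo ranking has at most $4n\sqrt{mk}$ errors.}

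\section{Self-Consistency is costly even for one individual}

Theorem~1 uses repeated comparisons and the monotonicity part of SCM. Neither is needed for a polynomial loss.

\stm{Theorem 3}: {\it For every integer $L\ge2$ there is a dichotomous array with $m=1$, $n\le4L^5$ and Slater index at most $13L^4$ on which every ranking that satisfies Self-Consistency has at least $L^5$ errors.}
\bigskip

In particular, no self-consistent method approximates the Slater or Kemeny optimum within a constant or polylogarithmic factor, whatever its running time.

\section{Can a few errors force arbitrarily many?}

The bound in Theorem~2 grows with $n$ even when $k=1$. By the example in Section~2, such growth is inevitable for methods that return a single ranking and ignore the names of the alternatives. It is not a consequence of the axiom.

\stm{Theorem 4} (A bound independent of $n$ and $m$): {\it Every array with Slater index $k$ has an SCM ranking with at most $8k^2(k+3)$ errors.}
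\bigskip

The proof builds the ranking from the top down. It removes undefeated alternatives as long as there are any. When there are none, it finds a cut that cannot be improved by moving a small group of alternatives across it in one direction. Some alternatives that are indifferent between the two sides are then placed on the cut itself, like alternative $1$ in Section~2. A counting argument shows that only $O(k^2)$ such cuts are needed.

Theorems 3 and 4 show that $\sup_{n,m}\Phi(n,m,k)$ is $\Omega(k^{5/4})$ and $O(k^3)$. For one individual, we also obtain that the worst relative loss is polynomial but sublinear in $n$.

\stm{Corollary 2}: {\it Let $m=1$ and $n\ge128$. Over all arrays with Slater index $k\ge1$, the largest value of $\min\{e(\rho):\rho\text{ satisfies SCM}\}/k$ lies between $n^{1/5}/26$ and $4n^{4/5}$. The same holds with Self-Consistency in place of SCM.}

\section{Conclusion}

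For the Kemeny and Slater objectives, the conflict with SCM cannot be explained by discreteness. The axiom can demand the reversal of nearly a third of the results in almost transitive data (Theorem~1). With enough alternatives and individuals, a level $\delta$ of inconsistency forces, in the worst case, a level of error of exact order $\sqrt\delta$ (Theorem~2). On the other hand, the loss is always bounded by a polynomial in the Slater index (Theorem~4).

Three questions are not settled here. We do not know the growth rate of $\sup_{n,m}\Phi(n,m,k)$ between $k^{5/4}$ and $k^3$, whether the square-root law holds for a bounded number of individuals, or whether the constant $1/3$ can be raised.

\section*{Appendix: Proofs}

In the lower bounds we use the following language. A win over $w$ is {\it covered\/} by a win over $w'$ if $w'\succeq w$. A loss to $w$ is {\it covered\/} by a loss to $w'$ if $w\succeq w'$. In a dichotomous array, we obtain a confrontation of $v$ with $u$ by covering the wins of $u$ by distinct wins of $v$, and the losses of $v$ by distinct losses of $u$. Both axioms are preserved when winners and losers are interchanged and the ranking is turned upside down.

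\stm{Proof of Theorem 1:} We describe a family of arrays that will also serve for Theorem~2. Let $L\ge4$ and $b\ge1$ be integers, and let $T\ge L^5$ be a multiple of $L$. Put
\[
N=LT,\quad s_0=T/L,\quad c=L^2b,\quad J=3L^4,\quad \sigma(i)=3L^2\lfloor i/s_0\rfloor .
\]
Thus $0\le\sigma(i)\le J$ for $1\le i\le N$. The alternatives are the {\it chain\/} $1,\ldots,N$ together with $y_1,\ldots,y_J$ and $z_1,\ldots,z_J$. The wins are as follows.

(a) Every chain alternative has $b$ {\it light\/} wins over every other one.

(b) For distinct $i,j$ in the chain, $i$ has $c$ further {\it heavy\/} wins over $j$ if at least one of the conditions $0<j-i\le T$, $\ i>N-T$, $\ j\le T$ holds.

(c) Alternative $i$ has $b$ wins over $y_r$ if $r\le\sigma(i)$. Alternative $z_r$ has $b$ wins over $i$ if $r\le\sigma(N+1-i)$.

(d) For distinct $u,v$, alternative $u$ has $b+c$ wins over $v$ if $u$ is one of the $y_r$ or $v$ is one of the $z_r$.

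Every $a(u,v)$ is at most $b+c$. Fix any linear order. Distribute the wins that agree with it among $b+c$ individuals, and the other wins among $b+c$ further individuals. This gives $2(b+c)$ individuals with acyclic preferences.

The array is unchanged if we exchange $i$ with $N+1-i$, exchange $y_r$ with $z_r$, and interchange winners and losers. We call this the {\it mirror symmetry}. Fix an SCM ranking.

\medskip
1. {\it We have $y_r\succ i\succ z_r$ for all $r$ and all $i$ in the chain.}

Suppose that $i\succeq y$, where $y=y_r$. For every $w\notin\{i,y\}$ we have $a(i,w)\le b+c=a(y,w)$ and $a(w,y)\le a(w,i)$. So all results against third parties can be covered using identical opponents.

Alternative $i$ has at most $b$ wins over $y$. Since $i\succeq y$, they are covered by wins of $y$ over $i$, of which there are $b+c$. Likewise, the at most $b$ losses of $y$ to $i$ are covered by losses of $i$ to $y$. This is a strict confrontation of $y$ with $i$, so $y\succ i$, a contradiction. The mirror symmetry gives $i\succ z_r$.

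\medskip
2. {\it For chain alternatives, $v-u\ge s_0$ implies $v\succ u$.}

We use downward induction on $s=v-u$. Assume the claim for all larger differences; this assumption is empty when $s=N-1$. We cover the wins of $u$.

Its wins over the $y_r$ and $z_r$ are covered by wins of $v$ over the same opponents. Since $\sigma(v)-\sigma(u)\ge3L^2$, at least $3c$ wins of $v$ over the $y_r$ remain spare.

The light wins of $u$ are covered by light wins of $v$ over the same opponents, except for the $b$ light wins over $v$.

If $v>N-T$, the heavy wins of $u$ are also covered using the same opponents, except for at most $c$ wins over $v$. Now let $v\le N-T$, so that also $u\le N-T$. Heavy wins over $w\le T$ are covered using the same opponent, except possibly when $w=v$. Heavy wins over $w$ with $\max(u,T)<w<u+T$ are covered by heavy wins of $v$ over $w'=w+s+1$. Indeed, $\max(v,T)<w'\le v+T\le N$, so these wins exist and have not been used, and $w'\succ w$ by induction. Only the heavy wins over $u+T$ remain to be considered.

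In either case at most $b+2c<3c$ wins of $u$ are still uncovered, all over chain alternatives. By part~1, the spare wins of $v$ cover them, with at least one left over.

The mirror image of this argument covers the losses of $v$ by losses of $u$, because part~1 and the induction hypothesis are invariant under the symmetry. We have a strict confrontation, so $v\succ u$.

\medskip
3. {\it Counting.} By part~2, all heavy wins of $i$ over $j$ with $i\le N-T$ and $s_0\le j-i\le T$ are reversed. Their number is at least
\[
c(N-T)(T-s_0)\ \ge\ (L-2)\,cT^2. \tag{A1}
\]

Now consider the linear order
\[
y_1,\ldots,y_J;\quad N-T+1,\ldots,N;\quad T+1,\ldots,N-T;\quad 1,\ldots,T;\quad z_1,\ldots,z_J .
\]
It errs on heavy wins for $\binom T2$ pairs inside each end block of the chain, for $\binom{T+1}2$ pairs entering $\{N-T+1,\ldots,N\}$, and for $\binom{T+1}2$ pairs leaving $\{1,\ldots,T\}$. This gives $2cT^2$ errors of type (b). The numbers of errors of types (a), (c) and (d) are at most
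\[
\tfrac12bN^2=\tfrac12cT^2,\qquad 2bJN=6cL^3T\le\tfrac38cT^2,\qquad (b+c)J^2\le cT^2,
\]
respectively. Here we used $T\ge L^5$, $L\ge4$ and $b+c\le\frac{17}{16}c$. Hence
\[
k\le4cT^2. \tag{A2}
\]

Finally, there are at most $cT^2$, $3LcT^2$ and $\frac38cT^2$ comparisons of types (a), (b) and (c). Since $N+2J\le\frac{11}8LT$, there are at most $2J(N+2J)(b+c)\le9cT^2$ of type (d). The total therefore lies between $(L-2)cT^2$ and $(3L+11)cT^2$. Taking $b=1$ and $T=L^5$, we obtain the theorem from (A1) and (A2). \hfill$\Box$

\bigskip
The upper bounds rest on two lemmas. A set $H\subseteq\X$, possibly empty, is an {\it upper set\/} of a ranking if $w\in H$ and $w'\succeq w$ imply $w'\in H$. Say that $u$ {\it dominates\/} $v$ if
\[
a(u,H)\ge a(v,H)\quad\text{and}\quad a(\bar H,u)\le a(\bar H,v)\qquad\text{for every upper set }H.
\]
Call the ranking {\it coherent\/} if $u\succeq v$ whenever $u$ dominates $v$. The ranking with a single class is coherent. We need three observations.

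(D1) {\it A confrontation of $u$ with $v$ implies that $u$ dominates $v$.} Every win of $v$ is matched, and its partner is a win that covers it. In the same way, every loss of $u$ is matched with a loss that covers it.

(D2) {\it Domination in a refinement of $\rho$ implies domination in $\rho$,} because upper sets of $\rho$ remain upper sets. Consequently, when one class of a coherent ranking is split, coherence has to be checked only for pairs in that class.

(D3) {\it Let $f,g\ge0$ be functions on $\X$ such that $w'\succeq w$ implies $f(w')\ge f(w)$ and $g(w')\le g(w)$. If $u$ dominates $v$, then the quantity
\[
\sum_w a(\cdot\,,w)f(w)-\sum_w a(w,\cdot\,)g(w)
\]
is at least as large at $u$ as at $v$.} Indeed, $f$ is a nonnegative combination of indicators of upper sets, and $g$ is one of indicators of their complements.

\stm{Lemma 1} (Breaking ties): {\it Every coherent ranking has a refinement that satisfies SCM.}

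\stm{Proof of Lemma 1:} We adapt the equations of the generalized row sum method. Represent the ranking by levels $x_v\in\{1,\ldots,n\}$, higher levels being better. Put $\varepsilon=\Delta/(n+1)$ and $\eta=1/(6mn\Delta)$, and consider the system
\[
\xi_v=x_v+\eta\sum_{(w,p)}\bigl(r^p_{vw}-r^p_{wv}+\varepsilon\xi_w\bigr),\qquad v\in\X,
\]
where the sum runs over the comparisons of $v$. On the cube $\|\xi-x\|_\infty\le1/3$ we have $|\varepsilon\xi_w|<\Delta$. So the right-hand side maps the cube into itself, and it is a contraction because $\eta\varepsilon mn<1$. Its fixed point $\xi$ defines a refinement of the given ranking.

Suppose that there is a confrontation of $u$ with $v$ in this refinement. By (D1), (D2) and coherence, $x_u\ge x_v$. Each matched term in the sum for $u$ is at least its partner in the sum for $v$, and is greater if the comparison is stronger. Unmatched terms are positive for $u$ and negative for $v$. Hence $\xi_u\ge\xi_v$, with strict inequality if the confrontation is strict. \hfill$\Box$

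\stm{Lemma 2} (Splitting a class): {\it Let $Y$ be a class of a coherent ranking and let $q\ge1$ be an integer. Consider the functions $x$ that equal $q+1$ above $Y$, equal $0$ below $Y$, and take values in $\{1,\ldots,q\}$ on $Y$. Put
\[
E_Y(x)=\sum_{u\in Y\text{ or }v\in Y}a(u,v)(x_v-x_u+1)^+ .
\]
Among the minimizers of $E_Y$, let $x$ have the largest sum of coordinates. Then splitting $Y$ according to $x$ gives a coherent ranking.}

\stm{Proof of Lemma 2:} The argument is one of increasing differences, as in Topkis (1978). For $v\in Y$, the level $x_v$ is the largest minimizer on $\{1,\ldots,q\}$ of
\[
\psi_v(s)=\sum_w a(v,w)(x_w-s+1)^++\sum_w a(w,v)(s-x_w+1)^+ .
\]
Suppose that $u,v\in Y$, that $u$ dominates $v$ in the new ranking, and that $s=x_u<x_v=s'$. Apply (D3) with
\begin{align*}
f(w)&=(x_w-s+1)^+-(x_w-s'+1)^+,\\
g(w)&=(s'-x_w+1)^+-(s-x_w+1)^+ .
\end{align*}
It gives $\psi_u(s)-\psi_u(s')\ge\psi_v(s)-\psi_v(s')\ge0$. So $s$ is not the largest minimizer of $\psi_u$, a contradiction. Now use (D2). \hfill$\Box$

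\stm{Proof of Theorem 2:} (i) Apply Lemma~2 to the single class $\X$ with $q=n$, and then apply Lemma~1. Every error contributes at least $1$ to (\ref{agony}), and refinement creates no errors. So the resulting SCM ranking has at most $\min E$ errors.

If $k=0$, the levels of a Slater order give $E=0$. Otherwise put $\ell=\lceil\sqrt{2k/m}\,\rceil$. Cut a Slater order into $\lceil n/\ell\rceil$ consecutive blocks of size at most $\ell$, and give the blocks consecutive levels. There are at most $mn(\ell-1)/2$ wins inside blocks, each costing $1$. Between blocks, at most $k$ wins have nonzero cost, and each costs at most $\lceil n/\ell\rceil$. Therefore
\[
\min E\le\frac{mn(\ell-1)}2+\frac{kn}{\ell}+k\le n\sqrt{2mk}+k\le2n\sqrt{mk}. \tag{A3}
\]
The last step uses $k\le mn^2/4$, which holds because a linear order or its reverse errs on at most half of the wins.

(ii) The upper bound follows from (i). For the lower bound put $L=\lceil2/\sqrt\delta\,\rceil$. Then $4\le L\le2.5/\sqrt\delta$, so $m\ge3L^2$ and $n\ge2L^6$.

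In the construction for Theorem~1 take $b=\lfloor m/(3L^2)\rfloor$. Then $m/6\le c\le m/3$ and $2(b+c)\le m$. Let $T$ be the largest multiple of $L$ with $LT+6L^4\le n$. Then $LT\ge n-6L^4-L^2\ge4n/5$, and in particular $T\ge L^5$. Add uncompared alternatives and silent individuals to reach $n$ and $m$. By (A2),
\[
k\le\frac{4mn^2}{3L^2}\le\delta mn^2 .
\]
By (A1), the number of comparisons reversed by any SCM ranking is at least
\[
\frac L2\cdot\frac m6\cdot\frac{16n^2}{25L^2}=\frac{4mn^2}{75L}\ge\frac{\sqrt\delta\,mn^2}{48}. \tag*{$\Box$}
\]

\stm{Proof of Corollary 1:} Let $\pi_v>0$ be the Zermelo strengths. To each win of $u$ over $v$ assign the flow $\lambda=\pi_v/(\pi_u+\pi_v)\in(0,1)$ from $u$ to $v$. The likelihood equations say that this flow is conserved at every alternative. Every error carries flow at least $1/2$. Hence, for every $x$, summing over all wins,
\[
e(\rho)/2\le\sum\lambda=\sum\lambda\,(x_v-x_u+1)\le E(x).
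\]
Now use (A3). \hfill$\Box$

\stm{Proof of Theorem 3:} Put $s_0=L^2$, $T=2L^2$, $N=2L^3$ and $G=2L$. For $1\le i\le N$ put
\[
\gamma(i)=\lfloor i/s_0\rfloor\le G,\qquad\theta(i)=(i+T-N)^+\le T,\qquad i^*=N+1-i .
\]
The alternatives are the chain $1,\ldots,N$, two numbered sets $Y,Z$ of size $T+2G$ each, and two sets $P,P'$ of size $L^5$ each. There are at most $4L^5$ in all. The results are as follows.

(a) Alternative $i$ beats its next $T-\theta(i)$ successors in the chain, the first $\gamma(i)+\theta(i)$ members of $Y$, and the last $G-\gamma(i)$ members of $Z$.

(b) Alternative $i$ loses to the first $\gamma(i^*)+\theta(i^*)$ members of $Z$ and to the last $G-\gamma(i^*)$ members of $Y$.

(c) Every member of $P$ loses to all of $Y$ and beats the whole chain. Every member of $P'$ loses to the whole chain and beats all of $Z$.

No pair is compared twice. Every chain alternative has $T+G+L^5$ wins and equally many losses. There is again a mirror symmetry, which exchanges $i$ with $i^*$, $Y$ with $Z$, and $P$ with $P'$. A linear order of the form $Y,P,1,\ldots,N,P',Z$ has
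\[
2\sum_i\bigl(\gamma(i)+\theta(i)\bigr)\le2NG+T(T+1)\le13L^4
\]
errors.

Suppose that a self-consistent ranking has fewer than $L^5$ errors. The members of $P$ have identical results against identical opponents, so they are tied. The same holds for $P'$. One error of type (c) would therefore entail $L^5$ errors. Hence all of $Y$ stands above the chain, and all of $Z$ stands below it.

We show by downward induction on $v-u$ that $v\succeq u$ for chain alternatives with $v-u\ge s_0$. First match their wins over common opponents in $Y\cup Z\cup P'$. This uses all wins of $u$ over $Y\cup P'$ and all wins of $v$ over $Z\cup P'$. It leaves $v$ with at least $1+\theta(v)-\theta(u)$ spare wins over $Y$.

For $1\le j\le T-\theta(v)-1$, the win of $u$ over $u+j$ is covered by the win of $v$ over $v+j+1$, by induction. At most $1+\theta(v)-\theta(u)$ wins of $u$ over the chain remain, and spare wins over $Y$ cover them. Now $u$ has only wins over $Z$ left, while $v$ has equally many wins left, all over $Y$ or the chain. Match these arbitrarily.

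The mirror argument matches all the losses. No comparison is unmatched, so Self-Consistency gives $v\succeq u$.

It follows that the ranking has at least $(N-T)(T-s_0)=2L^4(L-1)\ge L^5$ errors, a contradiction. \hfill$\Box$

\stm{Proof of Theorem 4:} By Lemma~1 it is enough to find a coherent ranking with at most $8k^2(k+3)$ errors. Number the alternatives so that $1\succ\cdots\succ n$ has $k$ errors. Put
\[
K=k+3,\qquad C(S)=a(\bar S,S),\qquad F(S)=K\,C(S)-|S| .
\]
The cut function $C$ is submodular, and hence so is $F$:
\[
F(S\cup S')+F(S\cap S')\le F(S)+F(S').
\]

1. {\it A nested family of sets.} Let $Q_t$ be the largest minimizer of $F$ among the subsets of $\{1,\ldots,t\}$. It exists because a union of minimizers is a minimizer. Clearly $Q_0=\emptyset$ and $Q_n=\X$. As usual for such minimizers (Topkis (1978)), we have $Q_{t-1}\subseteq Q_t$, since
\[
F(Q_{t-1}\cup Q_t)\le F(Q_t)+F(Q_{t-1})-F(Q_{t-1}\cap Q_t)\le F(Q_t).
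\]

Call $t$ {\it regular\/} if $Q_t=Q_{t-1}\cup\{t\}$ and $a(\bar Q_t,t)=0$. We claim that at most $Kk$ alternatives are irregular. Put $p_t=F(Q_t)+t$ and $\beta_t=a(t,\{1,\ldots,t-1\})$. Then $p_0=p_n=0$ and $\sum_t\beta_t=k$.

If $t\notin Q_t$, then $Q_t=Q_{t-1}$ and $p_t-p_{t-1}=1$. If $t\in Q_t$, put $Q'=Q_t\setminus\{t\}\supseteq Q_{t-1}$. Then
\[
p_t-p_{t-1}=\bigl[F(Q')-F(Q_{t-1})\bigr]+K\,a(\bar Q_t,t)-K\,a(t,Q').
\]
The bracket is a nonnegative integer, and it is positive unless $Q'=Q_{t-1}$. So in all cases $p_t-p_{t-1}+K\beta_t\ge0$, and this quantity is at least $1$ when $t$ is irregular. Summing over $t$ proves the claim.

If $t$ is irregular, then so is every $t'\in Q_t\setminus Q_{t-1}$. Indeed, either $t'=t$, or $t'<t$ and $t'\notin Q_{t'}$.

\medskip
2. {\it The construction.} We maintain a ranking whose lowest class is $\bar R$, where $R$ is the set of alternatives already placed. Initially $R=\emptyset$. While $R\ne\X$, we perform a round of one of two types.

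{\it Free round.} Suppose that some members of $\bar R$ have no losses within $\bar R$. Make all of them one class, above the rest of $\bar R$, and add them to $R$. This preserves coherence, since an alternative that dominates one of them has no losses to $\bar R$ either. It does not increase $C(R)$.

{\it Cut round.} Otherwise, take the least $t$ with $Q_t\not\subseteq R$. It is irregular, since a regular $t$ would lie in $\bar R$ and lose only to members of $Q_{t-1}\subseteq R$. Hence $A=Q_t\setminus R$ is a nonempty set of irregular alternatives. Let $U$ minimize $K\,C(U)+|U|$ subject to $U\supseteq R\cup A$. Put
\[
B=U\setminus(R\cup A),\qquad h(v)=a(v,U)-a(\bar U,v).
\]
Let $D$ be an inclusion-maximal subset of $\{v\in\bar R:h(v)=0\}$ with $a(D,D)=0$, and put $Y=U\setminus(R\cup D)$. Split $\bar R$ into the classes
\[
Y\ \succ\ D\ \succ\ \X\setminus(U\cup D), \tag{A4}
\]
omitting empty ones. If $Y\ne\emptyset$, split it further as in Lemma~2 with $q=|Y|$. Finally, replace $R$ by $U\cup D$.

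Each round enlarges $R$, so the process ends. Coherence of (A4) is verified in part~5. Direct counting gives
\[
\begin{aligned}
C(U\setminus S)&=C(U)+\textstyle\sum_{v\in S}h(v)-a(S,S)&&\text{for }S\subseteq U,\\
C(U\cup S)&=C(U)-\textstyle\sum_{v\in S}h(v)-a(S,S)&&\text{for }S\subseteq\bar U.
\end{aligned} \tag{A5}
\]
In particular, $C(U\cup D)=C(U\setminus D)=C(U)$.

\medskip
3. {\it The cuts are small and few.} In a cut round,
\[
F(R\cup Q_t)\le F(R)+F(Q_t)-F(R\cap Q_t)\le F(R).
\]
Together with the choice of $U$, this gives
\[
K\,C(U\cup D)+|B|=K\,C(U)+|B|\le K\,C(R\cup A)\le K\,C(R)+|A| .
\]
The sets $A$ of different rounds are disjoint and consist of irregular alternatives. Adding these inequalities, we see that after every round
\[
K\,C(R)+\sum|B|\le\sum|A|\le Kk,
\]
where the sums run over the cut rounds so far. Thus $C(R)\le k$ and $C(U)\le k$ always. Also, there are at most $Kk$ cut rounds, and $\sum|Y|\le\sum(|A|+|B|)\le2Kk$.

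\medskip
4. {\it Small moves do not improve $U$.} Let $|S|<K$. We claim that
\[
C(U\cup S)\ge C(U)\ \text{ if }S\subseteq\bar U,\qquad C(U\setminus S)\ge C(U)\ \text{ if }S\subseteq U\setminus R. \tag{A6}
\]
In the first case, $K\,C(U\cup S)+|S|\ge K\,C(U)$ by the choice of $U$, and $C$ takes integer values.

In the second case put $U'=U\setminus(S\cap B)$. This set contains $R\cup A$, so $C(U')\ge C(U)$ by the choice of $U$. The sets $U\setminus S$ and $Q_t$ have union $U'$ and intersection $Q_t\setminus S$. Hence
\[
F(U\setminus S)\ge F(U')+F(Q_t\setminus S)-F(Q_t)\ge F(U').
\]
So $K\,C(U\setminus S)\ge K\,C(U')-|S|$, and integrality again gives the claim.

Taking singletons in (A5) and (A6), we get $h\ge0$ on $U\setminus R$ and $h\le0$ on $\bar U$.

\medskip
5. {\it The split {\rm(A4)} is coherent.} Let $\chi$ equal $1$ on $R\cup Y$, $0$ on $D$, and $-1$ elsewhere. Write $\mu(v,S)=a(v,S)+a(S,v)$ and put
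\begin{align*}
\phi(v)&=\sum_w a(v,w)(1+\chi_w)-\sum_w a(w,v)(1-\chi_w)\\
&=2h(v)-\mu(v,D\cap U)+\mu(v,D\setminus U).
\end{align*}
By (D2) and (D3), it suffices to show that the sign of $\phi(v)$ equals $\chi_v$ for all $v\in\bar R$. For $v\in D$ all three terms vanish.

Let $v\in Y$. We first show that
\[
\mu(v,D\cap U)<\max(2h(v),1). \tag{A7}
\]
Suppose not. Since $v\in U$ and $h$ vanishes on $D$,
\begin{align*}
2h(v)&\le a(v,U)+\sum_{w\in D\cap U}a(w,U)\\
&=h(v)+a(\bar U,v)+\sum_{w\in D\cap U}a(\bar U,w)\ \le\ h(v)+C(U).
\end{align*}
So $h(v)\le k$. Moreover, $\mu(v,D\cap U)\ge h(v)+1$. We can therefore choose $D'\subseteq D\cap U$ with $|D'|\le h(v)+1\le\mu(v,D')$. The set $S=D'\cup\{v\}$ has at most $k+2<K$ elements, and (A5) gives $C(U\setminus S)<C(U)$. This contradicts (A6) and proves (A7).

If $h(v)>0$, then (A7) gives $\phi(v)>0$. If $h(v)=0$, then $\mu(v,D\cap U)=0$ by (A7), while $\mu(v,D)>0$ by the maximality of $D$. Again $\phi(v)>0$.

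Now let $v\notin U\cup D$, so that $h(v)\le0$. If $\mu(v,D\setminus U)\ge\max(2|h(v)|,1)$, then
\begin{align*}
2|h(v)|&\le a(\bar U,v)+\sum_{w\in D\setminus U}a(\bar U,w)\\
&=|h(v)|+a(v,U)+\sum_{w\in D\setminus U}a(w,U)\ \le\ |h(v)|+C(U).
\end{align*}
So $|h(v)|\le k$. By (A5), adding $v$ and at most $|h(v)|+1$ suitable members of $D\setminus U$ to $U$ would decrease $C$, contrary to (A6). Hence $\mu(v,D\setminus U)<\max(2|h(v)|,1)$. This gives $\phi(v)<0$, directly if $h(v)<0$ and by the maximality of $D$ if $h(v)=0$.

Thus (A4) is coherent, and Lemma~2 preserves coherence. So the final ranking is coherent.

\medskip
6. {\it Counting the errors.} Charge each error to the round in which its loser joins $R$. Free rounds are charged nothing.

In a cut round, at most $C(U\cup D)\le k$ errors have their loser in $D$, because $a(D,D)=0$. At most $C(U\setminus D)\le k$ errors have their loser in $Y$ and their winner outside $Y$.

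It remains to count the errors inside $Y$. Let $\kappa$ be the number of wins of $Y$ over $R$ plus the number of losses of $Y$ to alternatives below it. Then $\kappa\le C(R)+C(U\setminus D)\le2k$. Each of these comparisons contributes between $2$ and $q+1$ to $E_Y$, and the other comparisons between $Y$ and $\bar Y$ contribute nothing. Giving the members of $Y$ the levels $q,\ldots,1$ in the Slater order shows that $\min E_Y\le kq+\kappa(q+1)$. So the number of errors inside $Y$ is at most
\[
\min E_Y-2\kappa\le kq+\kappa(q-1)\le3k|Y| .
\]
By part~3, the total is at most $2k\cdot Kk+3k\cdot2Kk=8k^2(k+3)$. \hfill$\Box$

\stm{Proof of Corollary 2:} By Theorems 2 and 4, the ratio is at most
\[
\min\bigl(32k^2,\ 2n/\sqrt k\bigr)\le(32k^2)^{1/5}\bigl(2n/\sqrt k\bigr)^{4/5}\le4n^{4/5}.
\]
For the lower bound, apply Theorem~3 with $L=\lfloor(n/4)^{1/5}\rfloor\ge2$ and add uncompared alternatives. The Slater index of this array is positive by Theorem~4. Since $L\ge\frac23(n/4)^{1/5}\ge n^{1/5}/2$, the ratio is at least $L/13\ge n^{1/5}/26$. Both bounds apply to both axioms, because SCM implies Self-Consistency. \hfill$\Box$

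\bigskip\bigskip
\centerline{REFERENCES}
\bigskip

\rf{\sc Atkinson, N., S.~C.~Ganz, D.~S.~Hochbaum, and J.~B.~Orlin} (2023): ``The Strong Maximum Circulation Algorithm: A New Method for Aggregating Preference Rankings,'' arXiv:2307.15702.

\rf{\sc Berestycki, H., and L.~Nirenberg} (1991): ``On the Method of Moving Planes and the Sliding Method,'' {\it Boletim da Sociedade Brasileira de Matem\'atica}, 22, 1--37.

\rf{\sc Chebotarev, P., and E.~Shamis} (1997): ``Constructing an Objective Function for Aggregating Incomplete Preferences,'' in {\it Constructing Scalar-Valued Objective Functions}, ed.\ by A.~Tangian and J.~Gruber. Berlin: Springer, 100--124. Preprint version: ``From Incomplete Preferences to Ranking via Optimization,'' arXiv:math/0602552.

\rf{\sc Chebotarev, P., and E.~Shamis} (1998): ``Characterizations of Scoring Methods for Preference Aggregation,'' {\it Annals of Operations Research}, 80, 299--332.

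\rf{\sc Chebotarev, P., and E.~Shamis} (1999): ``Preference Fusion When the Number of Alternatives Exceeds Two: Indirect Scoring Procedures,'' {\it Journal of the Franklin Institute}, 336, 205--226.

\rf{\sc Coppersmith, D., L.~K.~Fleischer, and A.~Rudra} (2010): ``Ordering by Weighted Number of Wins Gives a Good Ranking for Weighted Tournaments,'' {\it ACM Transactions on Algorithms}, 6, Article 55.

\rf{\sc Csat\'o, L.} (2019a): ``An Impossibility Theorem for Paired Comparisons,'' {\it Central European Journal of Operations Research}, 27, 497--514.

\rf{\sc Csat\'o, L.} (2019b): ``Some Impossibilities of Ranking in Generalized Tournaments,'' {\it International Game Theory Review}, 21, 1940002.

\rf{\sc Csat\'o, L., and L.~R\'onyai} (2016): ``Incomplete Pairwise Comparison Matrices and Weighting Methods,'' {\it Fundamenta Informaticae}, 144, 309--320.

\rf{\sc Gonz\'alez-D\'{\i}az, J., R.~Hendrickx, and E.~Lohmann} (2014): ``Paired Comparisons Analysis: An Axiomatic Approach to Ranking Methods,'' {\it Social Choice and Welfare}, 42, 139--169.

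\rf{\sc Gupte, M., P.~Shankar, J.~Li, S.~Muthukrishnan, and L.~Iftode} (2011): ``Finding Hierarchy in Directed Online Social Networks,'' in {\it Proceedings of the 20th International Conference on World Wide Web}, 557--566.

\rf{\sc Huang, H., J.~Ma, A.~Shapira, B.~Sudakov, and R.~Yuster} (2013): ``Large Feedback Arc Sets, High Minimum Degree Subgraphs, and Long Cycles in Eulerian Digraphs,'' {\it Combinatorics, Probability and Computing}, 22, 859--873.

\rf{\sc Kemeny, J.} (1959): ``Mathematics without Numbers,'' {\it Daedalus}, 88, 577--591.

\rf{\sc Slater, P.} (1961): ``Inconsistencies in a Schedule of Paired Comparisons,'' {\it Biometrika}, 48, 303--312.

\rf{\sc Tatti, N.} (2017): ``Tiers for Peers: A Practical Algorithm for Discovering Hierarchy in Weighted Networks,'' {\it Data Mining and Knowledge Discovery}, 31, 702--738.

\rf{\sc Topkis, D.~M.} (1978): ``Minimizing a Submodular Function on a Lattice,'' {\it Operations Research}, 26, 305--321.

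\rf{\sc Zermelo, E.} (1929): ``Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung,'' {\it Mathematische Zeitschrift}, 29, 436--460.

\end{document}
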